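# Designing Computer Experiments Without Knowing the Covariance: A Sharp $(\log n)^p$ Overhead for Stationary Gaussian Processes on $[0,1]^p$, $p\ge 2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential design for a computer experiment can adapt to the covariance of the simulator output, whereas a one-shot design has to be fixed before that covariance is learned. We determine the largest saving in runs that this can bring for stationary Gaussian processes on $[0,1]^p$, with $p\ge2$ fixed, exact observations, and designs judged by the integrated mean square error of kriging under the true covariance. We construct a random one-shot design of size $O(n(\log n)^p)$ that does not depend on the covariance. For each continuous stationary covariance, with probability at least $3/4$, its error is within a constant factor of that of the best sequential design with $n$ runs. We also prove that the order $n(\log n)^p$ cannot be lowered, and that Latin hypercube designs can require $n^{2-\varepsilon}$ runs. All constants depend on $p$.

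## 1 Introduction

Gaussian process (GP) emulators stand in for simulators that can only be run a limited number of times [17]. The runs may be chosen all at once, for instance as a Latin hypercube design (LHD). They may also be chosen one after another by a criterion such as ALM, ALC [8] or mutual information [12]. Beck and Guillas [2] introduced the sequential algorithm MICE and reported that it outperforms maximin and minimax LHDs. They attribute the weakness of the LHDs to their ignorance of anisotropy, which a sequential method picks up by re-estimating the covariance.

Such comparisons leave a basic question open. Is the advantage due to sequential design itself, or would a better one-shot design remove it? For a fixed isotropic Matérn covariance, maximum-variance designs [19] and quasi-uniform designs [18] both have optimal rates, and rates are also available for stabilized integrated-variance criteria [21]. The constants in these results depend on the covariance, so they do not measure the value of adapting to it.

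The closest earlier work is that of Avron et al. [1]. On an interval, they give one sampling distribution that serves all spectral priors of statistical dimension $s$ with $O(s\log^2s)$ independent samples, for deterministic signals with adversarial noise. One logarithm comes from the endpoints and the other from matrix concentration. Related leverage bounds are in [7]. For computer experiments, Dette and Pepelyshev [5] proposed moving LHD points towards the boundary.

In this work we answer the question, up to constants, on cubes of dimension $p\ge2$. If the covariance is stationary and is available for prediction but not for design, then the worst-case overhead of the best one-shot design is of order $(\log n)^p$. The upper bound holds against every sequential rule, including MICE. For the lower bound we exhibit covariances on which a sequential rule that is never told the covariance realizes the full saving.

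Each bound needs a new argument. The upper bound avoids the logarithm of matrix concentration through a quadratically convergent correction scheme on random progressions. The lower bound shows that a stationary process can hide a fixed fraction of its degrees of freedom in any one of about $(\log n)^p$ disjoint boxes near a corner.

Section 2 sets up the model, and Section 3 defines the comparison. The design and its guarantees are given in Section 4, the lower bounds in Section 5, and conclusions in Section 6. All proofs are collected in the appendix.

## 2 Stationary Gaussian process models

Let $\mathcal X=[0,1]^p$. The simulator is modeled as a real, centered GP $Y$ whose covariance is continuous and stationary on $\mathbb R^p$:
$$\Sigma(x-x')=\int e_\omega(x-x')\,d\mu(\omega),\qquad e_\omega(x)=e^{i\omega\cdot x},$$
where $\mu$ is a finite symmetric measure. Throughout, "covariance" means a function of this kind. No smoothness, isotropy or product form is assumed. Runs are observed without noise.

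For a finite design $D\subset\mathcal X$, let $\hat s_D^2(x)$ be the kriging variance, and put
$$\mathrm{IMSE}(D;\Sigma)=\int_{\mathcal X}\hat s_D^2(x)\,dx .$$
The *risk* of a predictor $\hat Y$ is $E\|Y-\hat Y\|^2_{L^2(\mathcal X)}$. The IMSE is the least risk attainable from runs on $D$. We use two standard facts [16]. A linear predictor satisfies
$$E\Big|Y(x)-\sum_j a_jY(x_j)\Big|^2=\int\Big|e_\omega(x)-\sum_j a_je_\omega(x_j)\Big|^2d\mu(\omega).\tag{1}$$
If $g\neq0$ belongs to the reproducing kernel Hilbert space (RKHS) of $\Sigma$ on $\mathcal X$ and vanishes on $D$, then
$$\mathrm{IMSE}(D;\Sigma)\ge\|g\|_{L^2(\mathcal X)}^2/\|g\|_\Sigma^2.\tag{2}$$

## 3 Sequential and one-shot designs

A sequential design chooses each input from the earlier inputs and outputs, possibly at random. Let $\mathrm{OPT}_n(\Sigma)$ be the infimum of the risk over all sequential designs with $n$ runs and all predictors, both allowed to depend on $\Sigma$. The conditional variance depends on the inputs only, so this equals the infimum of the IMSE over $n$-point designs. Hence [16]
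$$\mathrm{OPT}_n(\Sigma)\ge t_n(\Sigma):=\sum_{j>n}\lambda_j,\tag{3}$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the covariance operator on $L^2(\mathcal X)$. In particular, ALM, ALC and MICE have risk at least $t_n$, however their parameters are estimated.

A *one-shot design* is a random finite subset of $\mathcal X$, independent of $Y$, whose law does not depend on $\Sigma$. For a tolerance $\Gamma\ge1$, let $N_p(n,\Gamma)$ be the least $N$ for which some one-shot design of at most $N$ points satisfies
$$P\big(\mathrm{IMSE}(D;\Sigma)\le\Gamma\,\mathrm{OPT}_n(\Sigma)\big)\ge 3/4\quad\text{for every covariance }\Sigma .$$
The ratio $N_p(n,\Gamma)/n$ is the overhead incurred by not adapting the design.

## 4 A one-shot design for all stationary covariances

### 4.1 Dyadic progression algorithm

Given $n\ge2$, let $\delta=2^{-\Lambda}$ be the largest power of two not exceeding $(20n)^{-2p-1}$. Put
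$$I_j=\Big[\frac1{1+2^{j+1}},\frac1{1+2^{j-1}}\Big],\qquad |j|\le\Lambda .$$
These intervals shrink geometrically towards both endpoints, and $I_{-j}=1-I_j$. Let $\mathcal Q$ be the family of the $(2\Lambda+1)^p$ boxes $I_{j_1}\times\dots\times I_{j_p}$. For $Q\in\mathcal Q$, let $A_Q$ be the coordinatewise increasing affine map from $[0,1]^p$ onto $Q$. The constant $K_p\ge1$ below comes from Lemma 2 and depends only on $p$.

**Dyadic progression algorithm:**

- **Require:** $p$, $n\ge2$, failure probability $\eta\in(0,1)$
- **Step 1.** Set $K=K_pn$, $R=\lceil\log_4(4K)\rceil$, and $N_r=\lceil500K2^{-r}\rceil$ for $0\le r<R$
- **Step 2.** Draw $\theta_0,\dots,\theta_{R-1}$ independently and uniformly from $[0,1)^p$
- **Step 3.** Add to $D$ the points $A_Q(j\theta_r \bmod 1)$ for all $Q\in\mathcal Q$, $r<R$ and $|j|<N_r$
- **Step 4.** Carry out Steps 2–3 independently $\lceil\log(1/\eta)\rceil$ times in all
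- **Output:** $D$

**Theorem 1** *For every $p\ge1$ there is a constant $C_p$ such that the design above has at most $C_p\,n(\log n)^p\log(2/\eta)$ points and, for each continuous stationary covariance $\Sigma$, with probability at least $1-\eta$,*
$$\mathrm{IMSE}(D;\Sigma)\le C_p\,t_n(\Sigma)\le C_p\,\mathrm{OPT}_n(\Sigma).$$

The constant does not depend on the variance, correlation lengths, smoothness or bandwidth of the process.

The proof first shows that the local Fourier coefficients $c$ of $Y$ nearly solve an equation $c=Hc$, where $H$ has size $O(n)$ in a norm stronger than the Hilbert–Schmidt norm. Sampling a progression of length about $N$ in every box replaces an operator of size $\kappa$ by one of size $O(\kappa^2/N)$. The lengths can therefore decrease geometrically, and each box needs only $O(n)$ points.

Several ingredients have precedents. Translating a projection kernel to obtain a reproducing filter is known for exponential sums [3] and for shift-invariant sequences; see Ostrovskii [14], who also covers an interval by shrinking subintervals. Separating frequencies by hashing in rounds of decreasing size comes from sparse Fourier transforms [10] and multiple lattice rules [11]. Repeated randomized correction is used in [20, 13], with sampling densities that depend on the covariance.

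### 4.2 Prediction with an unknown covariance

Theorem 1 scores a design under the true covariance. If the covariance is only known to lie in a finite list, it can be withheld from the predictor as well, at a further logarithmic cost.

**Theorem 2** *Let $n\ge2$, and let $\Sigma_1,\dots,\Sigma_M$ be continuous stationary covariances with $\mathrm{OPT}_n(\Sigma_i)\le\epsilon^2$ for all $i$. There are a deterministic design of at most $C'_p\,n(\log n)^p\log(2M)$ points and a single predictor, both depending only on the list and on $n$, whose risk under each $\Sigma_i$ is at most $C'_p\log(2M)\,\epsilon^2$. Here $C_p'$ depends only on $p$.*

## 5 Limits of one-shot designs

### 5.1 A matching lower bound

**Theorem 3** *Let $p\ge2$. There is $c_p>0$ such that, for all sufficiently large $n$, some family of at most $(\log n)^p$ continuous stationary covariances has the following properties.*

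*(i) A sequential design with at most $n$ runs and a predictor, neither of which is told the true member, have risk at most $2n^2$ under every member.*

*(ii) For every one-shot design with at most $c_p\,n(\log n)^p$ points, even one tailored to the family, there is a member $\Sigma$ such that*
$$P\big(\mathrm{IMSE}(D;\Sigma)\ge\exp(c_pn^{1/p})\big)\ge9/10 .$$

Theorems 1 and 3 together give our main result.

**Corollary** *For fixed $p\ge2$ and fixed $\Gamma\ge C_p$,*
$$N_p(n,\Gamma)\asymp n(\log n)^p\qquad(n\to\infty).$$

Stationarity might suggest that no small part of the cube can need a fixed share of the runs. The proof of Theorem 3 shows otherwise. For $p\geq 2$, polynomials of degree $L$ multiplied by a steeply decaying exponential can be imitated by only $O(L^p)$ undamped plane waves (Lemma 4). Such functions can be concentrated in a small box whose distances from $p$ faces are chosen independently.

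### 5.2 Latin hypercube designs

An LHD with $N$ points has at most one point with $x_1<1/N$. This alone can make its overhead polynomial. The mechanism is the familiar instability of polynomial approximation from equispaced data [15].

**Theorem 4** *Let $p\ge1$ and $0<\varepsilon<1$. For all sufficiently large $n$ there is a continuous stationary covariance with $\mathrm{OPT}_n\le(n+1)^2$ for which every LHD of at most $n^{2-\varepsilon}$ points has IMSE at least $\exp(cn^{\varepsilon/2})$, where $c>0$ is an absolute constant.*

## 6 Conclusion

For stationary GPs on a cube of fixed dimension $p\ge2$, with designs scored under the true covariance, adapting the design saves a factor of order $(\log n)^p$ in the worst case, and no more. Against LHDs the saving can be almost a factor $n$. Thus sequential design has an advantage that no one-shot design removes, but a comparison with LHDs can greatly overstate it.

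These are statements about orders of magnitude. The constants grow rapidly with $p$, and the design of Section 4 is not intended for small budgets. The covariances of Section 5 are built for the purpose, and we do not claim that MICE attains the saving on them. When the predictor must also learn the covariance from a list of at most $(\log n)^p$ members, Theorems 2 and 3 leave a gap of order $\log\log n$ in the number of runs.

## Appendix. Proofs of theorems

The letter $C$ denotes constants that depend only on $p$.

### A.1 Reproducing filters

A *filter* is a compactly supported $h\in L^2(\mathbb R^p)$. Write $(h\star y)(x)=\int h(t)y(x+t)\,dt$. By stationarity,
$$\mathrm{err}(h)^2:=\int\Big|1-\int h\,e_\omega\Big|^2d\mu(\omega)=E|Y(x)-h\star Y(x)|^2\quad\text{for every }x.$$
Let $\mathcal X_\delta=[\delta,1-\delta]^p$. Call a box of $\mathcal Q$ *inner* if all $|j_l|\le\Lambda-4$, and *outer* otherwise. The outer boxes have total volume at most $C\delta$. A *corner cube* is one of the $2^p$ products of the intervals $[0,2/3]$ and $[1/3,1]$. Every box lies in a corner cube.

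**Lemma 1** *(a) There are filters $h_Q$, for $Q$ inner, such that for each $t\in\operatorname{supp}h_Q$ the set $Q+t$ lies in $\mathcal X_\delta$ and meets at most $C$ boxes, and*
$$\sum_{Q\text{ inner}}|Q|\,\|h_Q\|_2^2\le Cn,\qquad\sum_{Q\text{ inner}}|Q|\,\mathrm{err}(h_Q)^2\le Ct_n .$$

*(b) For each corner cube $E$ there is a filter $h_E$ with $E+\operatorname{supp}h_E\subset\mathcal X_\delta$, $\|h_E\|_2^2\le Cn^{2p}$ and $\mathrm{err}(h_E)^2\le Cn^{2p}t_n$.*

**Proof.** The reflections $x_l\mapsto1-x_l$ preserve stationarity, $t_n$ and $\mathcal Q$. It therefore suffices to treat boxes with all $j_l\ge0$, and $E=[0,2/3]^p$. Let $B=[0,1/4]^p$. Let $\Pi$ be the orthogonal projection in $L^2(B)$ onto the span of the restrictions of the first $n$ eigenfunctions. Its kernel satisfies
$$\int_B\|\Pi(x,\cdot)\|_2^2\,dx\le n,\qquad\int_BE|Y(x)-\Pi Y(x)|^2dx\le t_n.\tag{4}$$

(a) The sets $B_Q=\prod_l[2^{-j_l-3},2^{-j_l-2})$ are disjoint subsets of $B$, and $|Q|\le16^p|B_Q|$. Choose $x_Q\in B_Q$ at which both integrands in (4) are at most three times their averages over $B_Q$. Put $h_Q(t)=\Pi(x_Q,x_Q+t)$, extended by zero. Both sums are then bounded as claimed.

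For $t\in\operatorname{supp}h_Q$ we have $-2^{-j_l}/4\le t_l\le1/4$. The $l$-th side of $Q+t$ thus lies in $[2^{-j_l}/12,\,11/12]\subset[\delta,1-\delta]$ and has length at most $2^{1-j_l}$. It meets a bounded number of the intervals $I_j$.

(b) Let $\nu$ be Lebesgue measure on $B$ plus a unit mass at $0$. Consider the covariance operator $\int e_\omega\otimes e_\omega\,d\mu$ on $L^2(\nu)$. Adding the indicator of $\{0\}$ to the range of $\Pi$ shows that its eigenvalues beyond the first $n+1$ sum to at most $t_n$.

We select $k=2n+1$ frequencies by volume sampling [4, 9]. Let $\sigma_k$ be the $k$-th elementary symmetric function of the eigenvalues. The Gram determinant of $e_{\omega_1},\dots,e_{\omega_k}$ in $L^2(\nu)$ has $\mu^k$-integral $k!\,\sigma_k$. Draw the frequencies with density proportional to this determinant, and let $V$ be the span of the corresponding plane waves. The mean of $\int\operatorname{dist}_\nu(e_\omega,V)^2d\mu$ is then $(k+1)\sigma_{k+1}/\sigma_k$.

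Every set of $k+1$ indices contains at least $n+1$ indices exceeding $n+1$, so $(n+1)\sigma_{k+1}\le\sigma_kt_n$. Hence some choice of $V$ satisfies
$$\int\operatorname{dist}_\nu(e_\omega,V)^2d\mu\le2t_n.\tag{5}$$
If $\sigma_k=0$, fewer than $k$ plane waves span the range of the operator, and (5) is trivial.

By [6, Theorem 2.3], a univariate sum $g$ of $k$ exponentials with real frequencies satisfies $\sup_{[0,1]}|g|\le\frac{\pi k}2\|g\|_{L^2[0,1]}$. Rescaling gives $\sup_{[0,1/4]}|g|^2\le\pi^2k^2\int_0^{1/4}|g|^2$. Since $\pi^2k^2\delta\le1/2$, it follows that $|g(0)|^2\le2\pi^2k^2\int_\delta^{1/4}|g|^2$.

Apply this in each coordinate. By the Riesz representation theorem there is a filter $h_E$ supported in $[\delta,1/4]^p$, with $\|h_E\|_2^2\le(2\pi^2k^2)^p$ and $g(0)=\int h_E\,g$ for all $g\in V$. Therefore
$$\Big|1-\int h_E\,e_\omega\Big|^2\le(1+\|h_E\|_2^2)\operatorname{dist}_\nu(e_\omega,V)^2,$$
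and (5) completes the proof. ∎

For an outer box $Q$ we set $h_Q=h_E$, where $E$ is a corner cube containing $Q$.

### A.2 Local Fourier coefficients

Fix a smooth real function $\zeta$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\zeta(2^jt)^2=1$ for $t>0$. For $Q=\prod_l I_{j_l}$ put $\zeta_Q(x)=\prod_l\zeta\big(2^{j_l}x_l/(1-x_l)\big)$. Then $\zeta_Q$ is supported in $Q$, and $\sum_Q\zeta_Q^2\le1$ with equality on $\mathcal X_\delta$.

For $\alpha=(Q,\xi)\in\mathcal Q\times\mathbb Z^p$ we write $\alpha\in Q$, and set
$$\psi_\alpha(x)=|Q|^{-1/2}\zeta_Q(x)\exp(2\pi i\,\xi\cdot A_Q^{-1}x),\qquad Uy=(\langle y,\psi_\alpha\rangle)_\alpha .$$
Let $U_Qy$ be the block of $Uy$ belonging to $Q$. By Parseval's identity, $U^*U$ is multiplication by $\sum_Q\zeta_Q^2$. Thus $\|U\|\le1$, and $U^*Uy=y$ on $\mathcal X_\delta$.

The functions $\zeta_Q\circ A_Q$ have derivatives of each order bounded uniformly in $Q$ and $n$. Their Fourier transforms decay rapidly and uniformly, so
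$$\sup_\omega\sum_{\alpha\in Q}|\hat\psi_\alpha(\omega)|\le C|Q|^{1/2},\qquad\|\hat\psi_\alpha\|_1\le C|Q|^{-1/2}\quad(\alpha\in Q).\tag{6}$$

Let $\mathbf 1_\alpha$ denote the unit sequences. Define a sequence space $\mathcal W$, and a size for bounded operators $H$ on $\ell^2$, by
$$\|c\|_{\mathcal W}^2=\sum_Q\Big(\sum_{\alpha\in Q}|c_\alpha|\Big)^2,\qquad\kappa(H)=\sum_\alpha\|H\mathbf 1_\alpha\|_{\mathcal W}^2 .$$
Then $\|Hc\|_2\le\|Hc\|_{\mathcal W}\le\kappa(H)^{1/2}\|c\|_2$.

**Lemma 2** *There is an operator $H_0$ with $\kappa(H_0)\le K_pn$ and*
$$\int\|Ue_\omega-H_0Ue_\omega\|_{\mathcal W}^2\,d\mu\le Ct_n .$$

**Proof.** Let the block $Q$ of $H_0c$ be $U_Q(h_Q\star U^*c)$. Since $Q+\operatorname{supp}h_Q\subset\mathcal X_\delta$, the block $Q$ of $Ue_\omega-H_0Ue_\omega$ equals $(1-\int h_Qe_\omega)\,U_Qe_\omega$. By (6), $\|U_Qe_\omega\|_1\le C|Q|^{1/2}$. The integral is therefore at most
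$$C\sum_Q|Q|\,\mathrm{err}(h_Q)^2\le Ct_n+C\delta n^{2p}t_n\le Ct_n .$$

Next let $\alpha\in Q'$, and let $h$ be the restriction of $h_Q$ to $Q'-Q$. On $Q$ we have $h_Q\star\psi_\alpha=h\star\psi_\alpha$. Fourier inversion, (6) and the Cauchy–Schwarz inequality give
$$\|U_Q(h\star\psi_\alpha)\|_1^2\le C|Q|\Big(\int|\hat h(-\omega)\hat\psi_\alpha(\omega)|\,d\omega\Big)^2\le C|Q|\,|Q'|^{-1/2}\int|\hat h(-\omega)|^2|\hat\psi_\alpha(\omega)|\,d\omega .$$
By (6) again, the sum over $\alpha\in Q'$ is at most $C|Q|\int_{Q'-Q}|h_Q|^2$.

Now $t\in Q'-Q$ exactly when $Q+t$ meets $Q'$. For $t\in\operatorname{supp}h_Q$, this happens for at most $C$ boxes $Q'$ if $Q$ is inner, and for at most $(2\Lambda+1)^p$ boxes in any case. Lemma 1 gives $\kappa(H_0)\le Cn+C\Lambda^p\delta n^{2p}\le K_pn$. ∎

### A.3 One round of sampling

**Lemma 3** *Let $\kappa(H)<\infty$, let $N\ge1$ be an integer, and let $\theta$ be uniform on $[0,1)^p$. There is a bounded linear map $S$ on $\mathcal W$, depending on $H$ and $\theta$, with two properties. For smooth $y$, the sequence $SUy$ is a linear function of the values of $y$ at the points $A_Q(j\theta\bmod1)$, $Q\in\mathcal Q$, $|j|<N$. For every fixed $c\in\mathcal W$,*
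$$E\,\|H(I-S)c\|_{\mathcal W}^2\le\frac{10\,\kappa(H)}N\,\|c\|_{\mathcal W}^2.\tag{7}$$

**Proof.** Put $m_\alpha=\|H\mathbf 1_\alpha\|_{\mathcal W}$ and $\kappa_Q=\sum_{\alpha\in Q}m_\alpha^2$. For $\alpha=(Q,\xi)$ put $s_\alpha=\xi\cdot\theta\in\mathbb R/\mathbb Z$, and write $|s|$ for the distance to $0$ on this circle. If $\alpha\neq\beta$ lie in the same box, then $s_\alpha-s_\beta$ is uniformly distributed.

Within each box, list the indices with $m_\alpha>0$ in nonincreasing order of $m_\alpha$. Call a listed index $\alpha$ a *leader* if no earlier index $\alpha'$ has $|s_{\alpha'}-s_\alpha|<1/N$. The values $s_\alpha$ of the leaders of a box are $1/N$-separated.

The normalized Fejér kernel
$$F(s)=N^{-2}\sum_{|j|<N}(N-|j|)e^{2\pi ijs}$$
satisfies $F(0)=1$, $\int F=1/N$ and $0\le F(s)\le\min\{1,(2N|s|)^{-2}\}$. Hence, for any $s$, the sum of $F(s-s_\alpha)$ over the leaders of a box is at most $2+\pi^2/12<3$.

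Set $(Sc)_\alpha=\sum_{\beta\in Q}F(s_\beta-s_\alpha)c_\beta$ for leaders $\alpha\in Q$, and $(Sc)_\alpha=0$ otherwise. For $c=Uy$, the Fourier series of $\zeta_Qy$ gives
$$\sum_{\beta\in Q}c_\beta e^{2\pi ijs_\beta}=|Q|^{1/2}(\zeta_Qy)\big(A_Q(j\theta\bmod1)\big).$$
This proves the first property.

For $\beta\in Q$, since $F(0)=1$,
$$\|H(I-S)\mathbf 1_\beta\|_{\mathcal W}\le m_\beta\,1\{\beta\text{ is not a leader}\}+\sum_{\substack{\alpha\in Q\text{ leader}\\ \alpha\ne\beta}}F(s_\beta-s_\alpha)\,m_\alpha .$$
If $m_\beta>0$ and $\beta$ is not a leader, some other $\alpha\in Q$ has $m_\alpha\ge m_\beta$ and $|s_\alpha-s_\beta|<1/N$. Using this, and the Cauchy–Schwarz inequality for the sum,
$$\|H(I-S)\mathbf 1_\beta\|^2_{\mathcal W}\le\sum_{\alpha\in Q,\ \alpha\ne\beta}m_\alpha^2\Big(2\cdot1\{|s_\alpha-s_\beta|<1/N\}+6F(s_\beta-s_\alpha)\Big).$$
The right side has mean at most $10\kappa_Q/N$. Minkowski's inequality, followed by Cauchy–Schwarz over the boxes, yields
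$$\big(E\|H(I-S)c\|_{\mathcal W}^2\big)^{1/2}\le\sum_Q\Big(\frac{10\kappa_Q}N\Big)^{1/2}\sum_{\beta\in Q}|c_\beta|\le\Big(\frac{10\kappa(H)}N\Big)^{1/2}\|c\|_{\mathcal W}.\qquad∎$$

### A.4 Upper bounds

**Proof. [Theorem 1]** One pass through Steps 2–3 places at most $\sum_r2N_r\le Cn$ points in each of $O((\log n)^p)$ boxes. This gives the size. Adding points cannot increase the IMSE, so it suffices to show that one pass succeeds with probability at least $3/4$.

For $c=Ue_\omega$ we maintain an identity
$$c=H_rc+d_r+z_r(\omega).\tag{8}$$
Here $d_r\in\mathcal W$ is a linear function of the values of $e_\omega$ sampled in rounds $0,\dots,r-1$. Neither that linear function nor $H_r$ depends on $\omega$. We start with $H_0$ from Lemma 2 and $d_0=0$.

Let $S$ be given by Lemma 3 for $H_r$, $N_r$ and $\theta_r$. Substituting (8) into the last term of $H_rc=H_rSc+H_r(I-S)c$ gives (8) at stage $r+1$, with
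$$H_{r+1}=H_r(I-S)H_r,\qquad z_{r+1}=z_r+H_r(I-S)z_r,$$
$$d_{r+1}=d_r+H_rSc+H_r(I-S)d_r .$$

Put $Z_r^2=\int\|z_r\|^2_{\mathcal W}\,d\mu$, so that $Z_0^2\le Ct_n$. Call round $r$ *successful* if
$$\kappa(H_{r+1})\le K4^{-r-1}\quad\text{and}\quad Z_{r+1}\le(1+2^{-r/4})Z_r .$$
Condition on the earlier rounds, and suppose that they were successful. Then $10\kappa(H_r)/N_r\le2^{-r}/50$. Applying (7) to each column of $H_r$ and to each $z_r(\omega)$, we get
$$E\,\kappa(H_{r+1})\le\frac{2^{-r}}{50}K4^{-r},\qquad E\int\|z_{r+1}-z_r\|_{\mathcal W}^2\,d\mu\le\frac{2^{-r}}{50}Z_r^2 .$$
By Markov's inequality, round $r$ fails with conditional probability at most $(4\cdot2^{-r}+2^{-r/2})/50$. These numbers sum to less than $1/4$.

Suppose that all rounds succeed. Then $H_R$ has norm at most $\kappa(H_R)^{1/2}\le1/2$ on $\ell^2$, and $Z_R^2\le Ct_n$. Consider the linear predictor $U^*(I-H_R)^{-1}d_R$. By (8), its error for $e_\omega$ in $L^2(\mathcal X_\delta)$ is at most $2\|z_R(\omega)\|_{\mathcal W}$. Let $\hat Y$ be this predictor applied to the runs of $Y$. By (1),
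$$E\|Y-\hat Y\|^2_{L^2(\mathcal X_\delta)}\le Ct_n .$$

At $x\in\mathcal X\setminus\mathcal X_\delta$, predict by $(h_E\star\hat Y)(x)$, where $E$ is a corner cube containing $x$. By Lemma 1(b), the mean square error there is at most $Cn^{2p}t_n$. This region has volume at most $2p\delta$, so it contributes at most $Ct_n$. Taking real parts does not increase the risk, and kriging does at least as well. The second inequality of the theorem is (3). ∎

**Proof. [Theorem 2]** We have $t_{2n}(\Sigma_i+\Sigma_j)\le t_n(\Sigma_i)+t_n(\Sigma_j)\le2\epsilon^2$. Theorem 1, with $2n$ in place of $n$ and $\eta=1/(2M^2)$, gives a design of the stated size on which $\mathrm{IMSE}(D;\Sigma_i+\Sigma_j)\le C\epsilon^2$ for all $i,j$.

Let $\hat Y_{ij}=\hat Y_{ji}$ be the kriging predictor for $\Sigma_i+\Sigma_j$, and put $\rho_i=\max_j\|\hat Y_{ii}-\hat Y_{ij}\|$, with norms in $L^2(\mathcal X)$. Output $\hat Y_{aa}$, where $a$ minimizes $\rho_a$.

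Suppose that $\Sigma_i$ is true. The risk of a linear predictor is additive in the covariance, so $E\|Y-\hat Y_{ij}\|^2\le C\epsilon^2$ for every $j$. These errors are Gaussian, so $W=\max_j\|Y-\hat Y_{ij}\|$ satisfies $EW^2\le C\log(2M)\epsilon^2$ by Gaussian concentration. Finally, $\rho_a\le\rho_i\le2W$, and therefore
$$\|Y-\hat Y_{aa}\|\le\|Y-\hat Y_{ia}\|+\rho_a\le3W.\qquad∎$$

### A.5 Imitating damped polynomials with real frequencies

Let $\|\cdot\|_\Delta$ be the supremum norm on $\Delta=\{z\in\mathbb C^p:|z_l|\le2\text{ for all }l\}$.

**Lemma 4** *Let $p\ge2$, let the integer $L$ be sufficiently large in terms of $p$, and let $b\in\mathbb R^p$ with $\|b\|_1\le L^{3/2}$. There are $k=3(p+8)(5L)^p$ frequencies $\omega_j\in\mathbb R^p$, and a linear map $T\mapsto f$ from polynomials of total degree at most $L$ into $\operatorname{span}\{e_{\omega_j}\}$, such that*
$$\|e^{b\cdot z}f-T\|_\Delta\le L^{-L}\|T\|_\Delta .$$

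**Proof.** Put $d=5L$, $J=d^p$ and $\rho=1/(kL^3)$. Since $p\ge2$, we have $J\ge25L^2$. Choose distinct $s_1,\dots,s_k\in[-1,1]$, and define
$$\gamma(v)=(v,v^d,\dots,v^{d^{p-1}}),\qquad\phi(s)=sb+\gamma\Big(\frac\rho{1+s^2}\Big),\qquad\chi(s)=\Big(\frac{s+i}{2i}\Big)^J\prod_{j=1}^k\frac{i-s_j}{s-s_j}.$$
The frequencies are the real vectors $\omega_j=\phi(s_j)$.

For a multi-index $\alpha$ put $w(\alpha)=\sum_l\alpha_ld^{l-1}$. Given a polynomial $P=\sum_\alpha c_\alpha(iz)^\alpha/\alpha!$ of total degree at most $3L$, let $G(y)=\sum_\alpha c_\alpha y^{w(\alpha)}$. Then $\deg G<J$, and Cauchy's estimates give
$$\|c\|_1\le2^p(3L)!\,\|P\|_\Delta.\tag{9}$$
Consider
$$\Omega(s,z)=G\Big(\frac{1+s^2}\rho\Big)\frac{2s}{1+s^2}\,\chi(s)\,e^{i\phi(s)\cdot z},\qquad f(z)=-\sum_{j}\operatorname{Res}_{s=s_j}\Omega .$$
The poles at the $s_j$ are at most simple, so $f\in\operatorname{span}\{e_{\omega_j}\}$. By the residue theorem,
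$$f=\operatorname{Res}_{s=i}\Omega+\operatorname{Res}_{s=-i}\Omega-\frac1{2\pi i}\oint_{|s|=\sqrt L}\Omega\,ds.\tag{10}$$
We estimate the three terms for $z\in\Delta$, and then choose $P$.

*The large circle.* For large $L$ we have $1/\rho\le L^{p+4}$, and on $|s|=\sqrt L$,
$$|G|\le\|c\|_1(2L/\rho)^J,\qquad|\chi|\le L^{J}L^{-k/3},\qquad|e^{b\cdot z}e^{i\phi\cdot z}|\le e^{5L^2}\le e^J .$$
Since $k/3=(p+8)J$, this term contributes at most $C\|c\|_1L^{-J}$ to $e^{b\cdot z}f$.

*The residue at $-i$.* Use the local coordinate $u=1+s^2$ and the contour $|u|=\rho$. On it $|s+i|\le\rho$, $|\chi|\le4\rho^J$ and $|G|\le\|c\|_1$. The contribution to $e^{b\cdot z}f$ is at most $C\|c\|_1\rho^Je^{6L^{3/2}}\le C\|c\|_1L^{-J}$.

*The residue at $i$.* Here $s=i\sqrt{1-u}$ and $|s-i|\le|u|$. We have
$$e^{b\cdot z}\operatorname{Res}_{s=i}\Omega=\frac1{2\pi i}\oint_{|u|=\rho}G(u/\rho)\,e^{i\gamma(\rho/u)\cdot z}\,\Psi(u,z)\,\frac{du}u,$$
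where
$$\Psi(u,z)=\chi(i\sqrt{1-u})\,e^{(1-\sqrt{1-u})\,b\cdot z}=\sum_{r\ge0}\Psi_r(z)u^r .$$
Here $\Psi_0=1$, and $\Psi_r$ is a polynomial of degree at most $r$. For $|u|\le1/k$,
$$|\Psi|\le e^{J/(2k)}(1-1/k)^{-k}e^{2\|b\|_1/k}\le18 .$$
Hence $\|\Psi_r\|_\Delta\le18k^r$, that is, $\rho^r\|\Psi_r\|_\Delta\le18L^{-3r}$.

Expand $e^{i\gamma(v)\cdot z}=\sum_jE_j(z)v^j$, where $E_j=\sum_{w(\beta)=j}(iz)^\beta/\beta!$. Extracting the constant term in $u$ gives
$$e^{b\cdot z}\operatorname{Res}_{s=i}\Omega=\sum_{r\ge0}\rho^r\Psi_r\sum_\alpha c_\alpha E_{w(\alpha)+r}.\tag{11}$$

Let $\mathcal Ig(z)=i\int_0^{z_1}g(t,z_2,\dots,z_p)\,dt$. This operator has norm at most $2$ on the continuous functions on $\Delta$ that are holomorphic inside.

If $r<2L$, all entries of $\alpha+(r,0,\dots,0)$ are less than $d$. By uniqueness of base-$d$ expansions, every other $\beta$ of the same weight has an entry at least $d$. The sum of $2^{|\beta|}/\beta!$ over all such $\beta$ is at most $C2^d/d!$. The inner sum in (11) therefore differs from $\mathcal I^rP$ by at most $C\|c\|_12^d/d!$. Since $|E_j|\le e^{2p}$, the terms of (11) with $r\ge2L$ total at most $C\|c\|_1L^{-6L}$.

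Define $\mathcal A(\lambda)=\sum_{r\ge0}\lambda^r\Psi_r\mathcal I^r$. At $\lambda=\rho$, its terms with $r\ge2L$ have total norm at most $C(2/L^3)^{2L}$. Combining these bounds with (9), (10) and $(3L)!/(5L)!\le(3L)^{-2L}$, we obtain
$$\|e^{b\cdot z}f-\mathcal A(\rho)P\|_\Delta\le C^LL^{-2L}\|P\|_\Delta.\tag{12}$$

*The choice of $P$.* For complex $|\lambda|\le1/(100k)$ we have $\|\mathcal A(\lambda)-I\|\le18/49<1/2$. Thus $\mathcal A(\lambda)^{-1}T=\sum_r\lambda^rT_r$, with $\|T_r\|_\Delta\le2(100k)^r\|T\|_\Delta$. The recursion
$$T_0=T,\qquad T_r=-\sum_{q=1}^r\Psi_q\mathcal I^qT_{r-q}$$
shows that $T_r$ is a polynomial of degree at most $L+2r$.

Take $P=\sum_{r\le L}\rho^rT_r$. Then $\deg P\le3L$, $\|P\|_\Delta\le4\|T\|_\Delta$, and
$$\|\mathcal A(\rho)P-T\|_\Delta\le6(100/L^3)^{L+1}\|T\|_\Delta .$$
Together with (12), this proves the lemma for large $L$. ∎

### A.6 Lower bounds

Let $\Sigma_0(h)=e^{-\|h\|_1}$. Its RKHS on $\mathcal X$ is the $p$-fold tensor product of $H^1[0,1]$, so $\|g\|_{\Sigma_0}\le C\|g\|_{C^p(\mathcal X)}$. For functions of $x_1$ alone, the $C^1$ norm suffices. The RKHS norm for a sum of covariances satisfies $\|g_1+g_2\|^2_{\Sigma_1+\Sigma_2}\le\|g_1\|_{\Sigma_1}^2+\|g_2\|^2_{\Sigma_2}$.

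We also use the following observation. Let $V$ be a $v$-dimensional space of continuous functions on $\mathcal X$. Interpolation in $V$ at $v$ points maximizing the absolute collocation determinant has Lagrange functions bounded by $1$. Denote this interpolation by $I_V$. If $Y$ is a $V$-valued process plus a process with covariance $\Sigma_0$, then
$$E\|Y-I_VY\|^2_{L^2(\mathcal X)}\le(v+1)^2.\tag{13}$$

**Proof. [Theorem 3]** *Localized functions.* We have $ye^{1-y}\ge0.96$ on $[3/4,5/4]$. On $[0,1/2]\cup[2,\infty)$ this function is at most $0.83$, and it decays exponentially. Fix an integer $A$ such that
$$8|y-1|\,(ye^{1-y}/0.96)^A\le e^{-1}\quad\text{on }[0,1/2]\cup[2,\infty).\tag{14}$$
For an integer $m$ put $L=4p(A+1)m$, and let $k$ be as in Lemma 4. Take the largest $m$ with $2k+2\le n$, so that $m^p\asymp n$.

Let $a$ range over the vectors with coordinates in $\{16^{-j}:j\ge1,\ 16^j\le m^{1/4}\}$. Their number $M$ is of order $(\log n)^p$, and at most $(\log n)^p$. Put
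$$B_a=\prod_l(a_l/2,2a_l),\qquad B_a^+=\prod_l(a_l/4,4a_l).$$
The boxes $B_a^+$ are disjoint.

Let $\mathcal U_a$ be the $m^p$-dimensional space of functions
$$u(x)=q(x)\prod_l\big(x_le^{-x_l/a_l}\big)^{Am},$$
where $q$ is a real polynomial of degree less than $m$ in each variable. Thus $u=e^{-b\cdot x}T$ with $b_l=Am/a_l$ and $\|b\|_1\le L^{3/2}$. The degrees of $T$ in the separate variables sum to at most $L/4$.

Normalize $u$ by $\sup_{\mathcal X}|u|=1$. A univariate polynomial of degree at most $m$, bounded by $1$ on $[3/4,5/4]$, is bounded by $(8|y-1|)^m$ outside that interval. Apply this and (14) with $y=x_l/a_l$, in a coordinate for which $y\notin(1/2,2)$. This gives
$$|u|\le e^{-m}\quad\text{on }\mathcal X\setminus B_a.$$

On a cube of side $L^{-3/2}$, the factor $e^{-b\cdot x}$ varies by a ratio of at most $e$. By Markov's polynomial inequality, the derivatives of $u$ of order at most $p$ on such a cube are bounded by $L^C$ times the supremum of $|u|$ there. Every point of $\mathcal X\setminus B_a$ lies in such a cube contained in $\mathcal X\setminus B_a$. Therefore
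$$\|u\|_{C^p(\mathcal X)}\le L^C,\qquad\|u\|_{C^p(\mathcal X\setminus B_a)}\le L^Ce^{-m}.\tag{15}$$

Also $|T|\le e$ on $[0,L^{-3/2}]^p$. The Chebyshev growth bound in each variable gives $\|T\|_\Delta\le e(10L^{3/2})^{L/4}\le L^{L/2}$.

Let $\omega_j^a$ and $f$ be given by Lemma 4, and write $f-u=e^{-b\cdot x}(e^{b\cdot x}f-T)$. Since $b_l\ge0$, the first factor has $C^p(\mathcal X)$ norm at most $L^C$. Cauchy's estimates for the second factor then give $\|f-u\|_{C^p(\mathcal X)}\le L^{C-L/2}\le e^{-m}$.

Choose a smooth cutoff $\vartheta$, equal to $1$ on $B_a$ and supported in $B_a^+$, with $C^p$ norm at most $L^C$. By (15),
$$\|\vartheta u-\operatorname{Re}f\|_{\Sigma_0}\le L^Ce^{-m},\qquad\|\vartheta u\|_{L^2(\mathcal X)}\ge L^{-C}.\tag{16}$$
The second bound holds because $|\vartheta u|$ attains the value $1$ and has gradient at most $L^C$.

*The family.* Define
$$\Sigma_a(h)=\Sigma_0(h)+\tau\sum_{j=1}^k\cos(\omega_j^a\cdot h)+\tau_a,$$
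where the constants $\tau_a\ge0$ are chosen below. The coefficients of $f$ are bounded over normalized $u$. Hence the norm of $\operatorname{Re}f$ in the RKHS of the middle term tends to zero as $\tau\to\infty$, uniformly in $u$ and $a$. By (16), we can fix $\tau$ so that
$$\|\vartheta u\|_{\Sigma_a}\le L^Ce^{-m}\tag{17}$$
for all $a$ and all normalized $u\in\mathcal U_a$, whatever the values of $\tau_a$.

*Part (ii).* Suppose that $D$ has at most $Mm^p/10$ points. For some $a$, the expected number of points in $B_a^+$ is at most $m^p/10$. With probability at least $9/10$ there are then fewer than $m^p$ such points, and some normalized $u\in\mathcal U_a$ vanishes at all of them. In that case $\vartheta u$ vanishes on $D$. By (2), (16) and (17),
$$\mathrm{IMSE}(D;\Sigma_a)\ge L^{-C}e^{2m}\ge e^m$$
for large $n$. Since $m\asymp n^{1/p}$ and $Mm^p\asymp n(\log n)^p$, this proves (ii).

*Part (i).* Number the vectors $a$ from $1$ to $M$, and give the $i$-th one the constant $\tau_a=t^{2i}$. Let $V_a$ be the real span of $1$ and the functions $\cos(\omega^a_j\cdot x)$ and $\sin(\omega_j^a\cdot x)$. Its dimension is at most $2k+1\le n-1$.

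First run the simulator at $0$. Let $\hat a$ be the $i$-th vector if $t^{i-1/2}\le|Y(0)|<t^{i+1/2}$, and arbitrary if there is no such $i$. Then run the interpolation points of $V_{\hat a}$, and output $I_{V_{\hat a}}Y$.

Under $\Sigma_a$, the event $\hat a=a$ contributes at most $n^2$ to the risk, by (13). As $t\to\infty$, $P(\hat a\ne a)\to0$. All the interpolants reproduce constants, so the laws of the errors $Y-I_{V_{a'}}Y$ do not depend on $t$, and they have finite fourth moments. By Cauchy–Schwarz, the contribution of the event $\hat a\neq a$ tends to zero. A sufficiently large $t$ proves (i). ∎

**Proof. [Theorem 4]** Put $r=\lfloor(n-1)/2\rfloor$ and $a=n^{\varepsilon-2}/2$. An LHD of at most $n^{2-\varepsilon}$ points has at most one point with $x_1<2a$. Let $x^*$ be its first coordinate, or $0$ if there is no such point. With $\mathcal T_j$ the Chebyshev polynomial of degree $j$, put
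$$u(x)=(x_1-x^*)\,\mathcal T_{2r-1}\Big(\frac{1+a-2x_1}{1-a}\Big).$$
Let $\vartheta(x_1)$ be a smooth cutoff that equals $1$ on $[0,a]$, vanishes on $[2a,1]$, and has derivative at most $C/a$. Then $\vartheta u$ vanishes on the design.

On $[a,1]$ we have $|u|\le1$ and $|u'|\le Cn^2$, so $\|\vartheta u-u\|_{\Sigma_0}\le n^C$. On $[0,a/2]$ the Chebyshev factor is at least $\frac12\exp(c_0n^{\varepsilon/2})$, with $c_0>0$ absolute. Hence $\|\vartheta u\|_{L^2}\ge n^{-C}\exp(c_0n^{\varepsilon/2})$.

For $0\le j\le2r$, the function $(\frac2\theta\sin\frac{\theta x_1}2)^j(\cos\frac{\theta x_1}2)^{2r-j}$ is a trigonometric polynomial of degree $r$ in $\theta x_1$, and it tends to $x_1^j$ in $C^1$ as $\theta\to0$. So for small $\theta$, uniformly in $x^*$, the function $u$ is within distance $1$ in $C^1$ of such a trigonometric polynomial, with coefficients bounded uniformly in $x^*$. Let
$$\Sigma(h)=\Sigma_0(h)+\tau\sum_{j=0}^r\cos(j\theta h_1).$$
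For large $\tau$ we obtain $\|\vartheta u\|_\Sigma\le n^C$ for every $x^*$, and (2) gives the lower bound. The bound on $\mathrm{OPT}_n$ is (13) with $v\le2r+1\le n$. ∎
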